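# Online Allocation of Reusable Resources under Arbitrary Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider max-min allocation of $m$ reusable resources whose usage-duration distributions depend only on the resource. Zhang and Cheung obtained a $1-O(\epsilon)$ guarantee for i.i.d. customers. We allow any arrival process, including an adaptive one. Our benchmark sums the steady-state LP values of the conditional type distributions, and equals their steady-state benchmark for i.i.d. arrivals. With probability $1-\delta$, our policy earns a $1-O(\epsilon)$ fraction of it, less an additive $\tilde O(1/\epsilon)$, once the smallest capacity is $\gamma=\Omega(\epsilon^{-2}\ln(mR/\delta))$. Here $R$ is the ratio of known upper and lower bounds on the LP values, and $R$ can be replaced by the horizon when no bounds are known. For fixed $\delta$, this capacity requirement is optimal up to a constant. If the duration distributions are known and returns cannot be foreseen, the optimal worst-case long-run loss is $(1+o(1))\sqrt{2\ln(mR)/\gamma}$ in the regime $\ln\gamma\ll\ln(mR)\ll\gamma$. The same constant is sharp for unknown i.i.d. arrivals.

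## I. Introduction

Rental fleets and computing clusters serve customers with units that come back after use. A decision maker (DM) must answer each request at once, without knowing later demand. Zhang and Cheung [1] model this problem with several reward types and independent, identically distributed (i.i.d.) customers. Demand, however, may be seasonal or correlated, and may respond to earlier decisions. We study their model with the following features.

1. *Several objectives.* The DM maximizes the smallest of $n$ total rewards over $T$ steps.
2. *Reusability.* Each of $m$ resources has capacity at least $\gamma$ and its own usage-duration distribution.
3. *Unrestricted arrivals.* The distribution of the next customer is unknown and may depend on the whole past.

The main theorem of [1] needs i.i.d. arrivals. It loses an $O(\epsilon)$ fraction of the reward when the capacities and the total reward are $\Omega(\epsilon^{-2}\ln((m+n)T/\epsilon))$. A companion paper [2], also for i.i.d. arrivals, has long-run loss $3\sqrt{\ln(m\gamma)/\gamma}$. It allows customer-dependent durations, which we do not. The same authors later treated one reward under time-varying distributions, using tests for change [3]. For assortment planning with known distributions, Feng, Niazadeh and Saberi [4] lose $O(\sqrt{\ln\gamma/\gamma})$.

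Benchmarks of our kind come from the non-reusable literature. Devanur, Jain, Sivan and Wilkens [5] introduced adaptively chosen distributions. They compete with an average of the per-step optimal values when those values are given to the algorithm. They also prove that capacity $\Omega(\epsilon^{-2}\ln m)$ is necessary for i.i.d. requests. For one reward, Stradi et al. [6] obtain regret $\tilde O(\sqrt T/\rho_{\min})$ against a plan whose per-step budgets are at least $\rho_{\min}$. Budgets in both papers are cumulative, whereas reuse constrains consumption in every window of time.

Our contributions are as follows.

- *No assumption on arrivals.* Under the capacity condition of [1], we extend its steady-state guarantee to every arrival process. If the per-step LP values lie in a known range of ratio $R$, then $R$ replaces $T$ in that condition. Only the means of the durations are used (Theorem 1).
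- *Optimal capacity requirement.* Capacity $\Omega(\epsilon^{-2}\ln(2mR))$ is necessary, even when the arrival process is known (Theorem 3). The factor $\ln T$ in [1] can be removed for i.i.d. arrivals, but not for general ones.
- *Sharp constant.* Suppose the duration distributions are known and returns cannot be foreseen. For $\ln\gamma\ll\ln(mR)\ll\gamma$, the optimal worst-case long-run loss is $(1+o(1))\sqrt{2\ln(mR)/\gamma}$. With $R=1$, this also holds for unknown i.i.d. arrivals (Corollary 2).

Section II gives the model, Section III the algorithms, and Section IV the lower bounds. The longer proofs are in the Appendix.

## II. Model

**Notation.** Rewards are indexed by $\mathcal I_r$ and resources by $\mathcal I_c$, with $|\mathcal I_r|=n$ and $|\mathcal I_c|=m$. Resource $i$ has capacity $c_i$, and $\gamma=\min_i c_i$. The type set $\mathcal J$ and action set $\mathcal K$ are finite, and their sizes appear in no bound.

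Taking action $k$ for type $j$ produces rewards and consumptions $(W,A)\sim\mathcal O_{jk}$, with mean vectors $w_{jk}$ and $a_{jk}$. Units are chosen so that all coordinates lie in $[0,1]$. There are a null action and a null type, both with zero outcomes.

The amount $A_i(t)$ allocated at step $t$ is in use at steps $t,\dots,t+D_i(t)-1$. The duration $D_i(t)$ is a nonnegative integer with a fixed distribution of mean $d_i>0$. We assume $d_i\le T$, since truncating durations at $T$ changes nothing within the horizon. The amount carried into step $t$ is
$$N_i(t)=\sum_{s<t}A_i(s)\mathbf 1(D_i(s)>t-s).$$
A policy is *feasible* if the amount in use never exceeds $c_i$. Its objective is
$$\mathrm{Rew}=\min_{i\in\mathcal I_r}\sum_{t=1}^T W_i(t).$$

**Model uncertainty and dynamics.** At step $t$ the DM sees the returns so far, the type $j(t)$, and the mean outcomes for that type. It then chooses $k(t)$ and observes $(W(t),A(t))$. We write $w(t)$ and $a(t)$ for the means of the chosen action.

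Let $\mathcal F_t$ be the information just before $j(t)$ arrives. This filtration contains the DM's observations and may contain more, such as a hidden state of demand. Given $\mathcal F_t$, $j(t)$, $k(t)$ and all earlier durations, $(W(t),A(t))$ has law $\mathcal O_{j(t)k(t)}$, and each $D_i(t)$ is independent of it with its fixed law. Nothing is assumed about the law of $j(t)$.

**A tractable benchmark.** Put $\rho_i=\min\{1,c_i/d_i\}$. For a type distribution $p$, the steady-state program of [1] is
$$
\text{(LP-SS)}\qquad
\begin{aligned}
\lambda(p)=\max_{x\ge0}\ &\min_{i\in\mathcal I_r}\sum_{j,k}p_jw_{ijk}x_{jk}\\
\text{s.t. }&\sum_{j,k}p_ja_{ijk}x_{jk}\le\rho_i\quad\forall i\in\mathcal I_c,\qquad \sum_kx_{jk}\le1\quad\forall j.
\end{aligned}
$$
For a probability vector $\psi$ on $\mathcal I_r$ and prices $\pi\ge0$, let $g_j(\psi,\pi)=\max_k\{\psi\cdot w_{jk}-\pi\cdot a_{jk}\}$. Then $g_j\in[0,1]$, and LP duality gives
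$$\lambda(p)=\min_{\psi,\pi}\Big\{\pi\cdot\rho+\sum_jp_jg_j(\psi,\pi)\Big\}.\tag{1}$$

Fix a divisor $b$ of $T$ and cut the horizon into blocks of $b$ steps. If the block containing $t$ starts at $t^\circ$, define
$$\lambda_t=\lambda\Big(\frac1b\sum_{s=t^\circ}^{t^\circ+b-1}\mathrm{Law}\big(j(s)\mid\mathcal F_{t^\circ}\big)\Big),\qquad \Lambda=\sum_{t=1}^T\lambda_t.$$
Our benchmark is $\Lambda$, evaluated along the actual history. The basic case is $b=1$. Larger blocks let the benchmark average over short-range dependence, as in Neely's lookahead benchmark [7].

For independent arrivals with laws $p_1,\dots,p_T$, we can also compare with the time-indexed program (LP-E) of [1]. It maximizes $\min_i\sum_{t,j,k}p_{tj}w_{ijk}y_{jk}(t)$ over $y\ge0$, subject to $\sum_ky_{jk}(t)\le1$ and
$$\sum_{s\le t}\Pr(D_i>t-s)\sum_{j,k}p_{sj}a_{ijk}y_{jk}(s)\le c_i\qquad\forall i\in\mathcal I_c,\ t\le T.$$
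The action probabilities of any feasible policy satisfy these constraints. Hence the optimal value $\mathrm{OPT}$ is at least $\mathbb E[\mathrm{Rew}]$.

**Lemma 1.** *(a) If $p_t=p$ for all $t$, and $\sum_{u>\bar d}\Pr(D_i\ge u)\le\zeta$ for an integer $\bar d$ and all $i$, then*
$$\mathrm{OPT}\le(1+\bar d/T+\zeta/\gamma)\,T\lambda(p).$$
*(b) If $n=1$, every $D_i\le\bar d$, and $V=\sum_{t<T}\mathrm{TV}(p_t,p_{t+1})$ is the total variation of the sequence, then*
$$\mathrm{OPT}\le\sum_t\lambda(p_t)+\tfrac12\sqrt m\,\bar d\,(V+2).$$

Without such restrictions, no policy can approach $\mathrm{OPT}$. Take one resource with duration $T=2\gamma$. The first $\gamma$ customers each pay $1/2$ for a unit, and the others either all pay $1$ or are absent. Accepting an expected fraction $x$ of the first group gives ratios at most $1-x/2$ and $x$ in the two cases. One of these is at most $2/3$.

**Examples.**

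- *I.i.d. arrivals.* Here $\Lambda=T\lambda(p)$.
- *Drifting demand.* For one reward, bounded durations and $b=1$, Lemma 1(b) turns our guarantees into guarantees against $\mathrm{OPT}$. The DM need not know $V$.
- *Markov or periodic demand.* Suppose that, from every history, the average law of the next $b$ types is at least $(1-\epsilon)p$ coordinatewise. Then (1) gives $\Lambda\ge(1-\epsilon)T\lambda(p)$. Every finite irreducible Markov chain has such a $b$, with $p$ its stationary law.

## III. Online algorithms and performance analysis

**Main results.** Algorithm $Q$, given below, takes two numbers $0<\lambda_-\le\lambda_+$ as a guess of the range of $\lambda_t$. Theorem 1 holds whether or not the guess is right.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1/5]$, $\delta\in(0,1/2]$ and $R=\lambda_+/\lambda_-$, and suppose*
$$\gamma\ge C\,b\,\epsilon^{-2}\ln(mR/\delta).\tag{2}$$
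*For every arrival process, Algorithm $Q$ is feasible, and with probability at least $1-\delta$,*
$$\mathrm{Rew}\ge(1-5\epsilon)\sum_{t=1}^T\min\{\lambda_t,\lambda_+\}-4\epsilon T\lambda_--\frac{2b}{\epsilon}\ln\frac{4n}{\delta}.$$

If $\lambda_t\in[\lambda_-,\lambda_+]$ throughout, the first two terms total at least $(1-9\epsilon)\Lambda$.

**Corollary 1.** *Let $\epsilon,\delta$ be as above, and suppose the DM has no information about the arrivals.*

*(a) If $\gamma\ge Cb\epsilon^{-2}\ln(mT/\delta)$, then for every arrival process the choice $\lambda_-=1/T$, $\lambda_+=1$ gives, with probability at least $1-\delta$,*
$$\mathrm{Rew}\ge(1-5\epsilon)\Lambda-3b\epsilon^{-1}\ln(4n/\delta).$$

*(b) Let arrivals be i.i.d., with $\gamma\ge C'\epsilon^{-2}\ln(m/\delta)$ and $T\lambda(p)\ge C'\epsilon^{-2}\ln(n/\delta)$ for a large absolute constant $C'$. A sampling phase followed by Algorithm $Q$ gives $\mathrm{Rew}\ge(1-O(\epsilon))T\lambda(p)$ with probability at least $1-\delta$.*

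To recover the main theorem of [1], take i.i.d. arrivals, $b=1$ and $\delta=\epsilon$ in part (a). Under the hypotheses of that paper, which include $\bar d\le\epsilon T$, Lemma 1(a) gives $\mathrm{Rew}\ge(1-\zeta/\gamma)(1-O(\epsilon))\mathrm{OPT}$.

In Theorem 1, arrivals may even depend on the future return times of units in use. The sharp constant needs a further assumption and a second algorithm.

**Assumption 1.** The DM knows the law of each $D_i$. Given $\mathcal F_t$ and $j(t)$, the durations of the outstanding allocations of resource $i$ are independent. The one made at step $s$ has the law of $D_i$ conditioned on $D_i>t-s$.

The conditional statement holds when all durations are independent and arrivals react only to observed events.

**Theorem 2.** *Let $b=1$, $\epsilon\in(0,1/2]$, $\kappa\in(0,1)$ and $\lambda_+>0$. Under Assumption 1, Algorithm $M$ is feasible and*
$$\mathbb E[\mathrm{Rew}]\ge(1-\epsilon-\kappa)\,\mathbb E\sum_{t}\min\{\lambda_t,\lambda_+\}-2mT\lambda_+e^{-\epsilon^2\gamma/2}-\frac{\ln n}{\kappa}.$$

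**High-level description and comparison with earlier work.** The algorithm of [1] estimates a reward target in one stage and pursues it in the next. This needs the past to predict the future. Our algorithms set no target. They use the fact that (1) bounds $\lambda(p)$ for every $p$, whatever the current prices are.

Algorithm $Q$ combines virtual queues [7], exponential prices [8], [9], and Hedge weights on the rewards [10]. Algorithm $M$ uses moment-generating-function weights as in [1], [5], conditioned here on the observed returns. Throughout, $r_i=(1-\epsilon)\rho_i$.

**Algorithm $Q$.** Start with $Q_i=0$ for each resource and $U_i=0$ for each reward. At the first step $t^\circ$ of each block, do the following.

1. If $N_i(t^\circ)>c_i-b$ for some $i$, *pause*: take the null action throughout the block and skip steps 2–4.
2. Set $\psi_i\propto e^{-\epsilon U_i/b}$ and $\pi_i=\dfrac{\lambda_-}{m\rho_i}\big(e^{\epsilon Q_i/b}-1\big)$.
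3. If $\pi\cdot\rho\ge\lambda_+$, take the null action throughout the block. Otherwise *serve* the block: give each customer an action maximizing $\psi\cdot w_{jk}-\pi\cdot a_{jk}$.
4. With sums taken over the block, set $U_i\leftarrow U_i+\sum_tw_i(t)$ and $Q_i\leftarrow\big(Q_i+\sum_ta_i(t)-br_i\big)^+$.

A block allocates at most $b$ units of each resource, so step 1 ensures feasibility.

**Performance guarantee of Algorithm $Q$.** Let $P$ be the set of steps in paused blocks, and put
$$\sigma=3b+(b/\epsilon)\ln(1+mR).$$
The next three lemmas assume (2) with $C$ large enough that $\sigma+2b\le\epsilon\gamma/2$ and $\epsilon^2\gamma\ge9216$. The first bounds consumption on every interval. We set $a(t)=0$ outside $[1,T]$.

**Lemma 2.** *On every sample path, for each resource $i$ and each interval $I$ of integers,*
$$\sum_{t\in I}a_i(t)\le r_i|I\setminus P|+\sigma.$$

**Lemma 3.** *With probability at least $1-\delta/2$,*
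$$\mathrm{Rew}\ge(1-5\epsilon)\sum_{t\notin P}\min\{\lambda_t,\lambda_+\}-3\epsilon T\lambda_--\frac{2b}{\epsilon}\ln\frac{4n}\delta.$$

**Lemma 4.** *For an absolute constant $C_1$,*
$$\mathbb E|P|\le\frac{C_1mT}{\epsilon\gamma}\,e^{-\epsilon^2\gamma/9216}.$$

A Chernoff bound at each step would miss the factor $1/(\epsilon\gamma)$ in Lemma 4, and so would add $\ln(1/\epsilon)$ to (2). We gain this factor because each pause lowers later occupancy, which makes further pauses harder to trigger. A chaining argument applies this observation at all time scales of the duration distribution.

*Proof of Theorem 1.* For large $C$, Lemma 4 and (2) give $\mathbb E|P|\le\epsilon\delta T/(2R)$. By Markov's inequality, $\lambda_+|P|\le\epsilon T\lambda_-$ with probability at least $1-\delta/2$. Combine this with Lemma 3. ∎

**Algorithm $M$.** Put $\theta=\epsilon/(1-\epsilon)$ and $f_i(u)=\Pr(D_i>u)$. For $t\le u\le T$, let $N_i(t,u)=\sum_{s<t}A_i(s)\mathbf 1(D_i(s)>u-s)$ and
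$$M_{iu}(t)=(1+\theta)^{1-c_i}\;\mathbb E\big[(1+\theta)^{N_i(t,u)}\mid\mathcal F_t\big]\prod_{s=t}^{u-1}\big(1+\theta r_if_i(u-s)\big).$$
The DM can compute this quantity. By Assumption 1, the conditional expectation is the product, over outstanding allocations $s$, of
$$1+\big((1+\theta)^{A_i(s)}-1\big)f_i(u-s)/f_i(t-s).$$
At step $t$, set
$$\psi_i(t)\propto e^{-\kappa\sum_{s<t}W_i(s)},\qquad \pi_i(t)=\lambda_+\sum_{u=t+1}^TM_{iu}(t)\frac{\theta f_i(u-t)}{1+\theta r_if_i(u-t)}.$$
If some $N_i(t)>c_i-1$, pause by taking the null action. Otherwise take an action maximizing $\psi(t)\cdot w_{j(t)k}-\pi(t)\cdot a_{j(t)k}$.

## IV. Lower bounds

The *loss* of a policy is $1-\mathbb E[\mathrm{Rew}]/\mathbb E\Lambda$. An instance has *range* $R$ if all $\lambda_t$ lie in a fixed interval $[\lambda_-,\lambda_+]$ with $\lambda_+/\lambda_-\le R$.

**Theorem 3.** *Let $m,b\ge1$ be integers, let $\gamma$ be a positive multiple of $b$, and let $R\ge1$. There are instances of range $R$ with one reward, $m$ resources of capacity $\gamma$, and a common deterministic duration, on which the following bounds hold. They apply to every horizon that is a multiple of the duration, and to every feasible policy, even one that knows the arrival process.*

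*(a) The loss is $\Omega\big(\min\{1,\sqrt{b\ln(2mR)/\gamma}\}\big)$, with an absolute constant.*

*(b) If $b=1$, $\gamma\to\infty$ and $\ln\gamma\ll\ln(mR)\ll\gamma$, the loss is at least $(1-o(1))\sqrt{2\ln(mR)/\gamma}$. For $R=1$, the arrivals can be taken i.i.d.*

For fixed $\delta$, part (a) matches (2) in all of $b$, $m$, $R$ and $\epsilon$. Appendix G extends it to guarantees in probability, and shows that the factor $\ln T$ in Corollary 1(a) is necessary.

**Corollary 2.** *Let $b=1$ and Assumption 1 hold. Let first $T\to\infty$, and then $\gamma\to\infty$ with $\ln\gamma\ll\ln(mR)\ll\gamma$. Over instances of range $R$ with known $\lambda_\pm$, the optimal worst-case loss is*
$$(1+o(1))\sqrt{2\ln(mR)/\gamma}.$$
*The same holds with $R=1$ for i.i.d. arrivals from an unknown $p$ with $\lambda(p)>0$, without knowledge of $\lambda(p)$.*

*Proof.* The lower bound is Theorem 3(b). In Theorem 2, take $\epsilon=\sqrt{2\ln(mR\gamma)/\gamma}$ and $\kappa=T^{-1/2}$. The limiting loss is at most $\epsilon+2/\gamma$.

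For unknown $p$, reject the first $\lceil\sqrt T\rceil$ customers and set $\lambda_+=4\lambda(\hat p)$, where $\hat p$ is their empirical distribution. By (9) below, $\lambda_+\in[\lambda(p),8\lambda(p)]$ with probability tending to one. The limiting loss is then at most $\epsilon+16/\gamma$. ∎

## Appendix

We use two standard facts, valid for $\kappa\in(0,1)$. Both rest on $e^{-\kappa x}\le1-(1-e^{-\kappa})x$ for $x\in[0,1]$, and on $1-e^{-\kappa}\ge\kappa(1-\kappa)$.

**(F1)** Let $Y_s\in[0,1]$ be adapted, with conditional means $y_s$. With probability at least $1-\delta'$,
$$\sum_sY_s\ge(1-\kappa)\sum_sy_s-\kappa^{-1}\ln(1/\delta').$$
This is Markov's inequality for the supermartingale $\exp\sum_s\big((1-e^{-\kappa})y_s-\kappa Y_s\big)$.

**(F2)** Let $x(s)\in[0,1]^n$ and $\psi_i(s)\propto\exp(-\kappa\sum_{u<s}x_i(u))$. Then
$$\min_i\sum_sx_i(s)\ge(1-\kappa)\sum_s\psi(s)\cdot x(s)-\kappa^{-1}\ln n.$$
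Indeed, the total unnormalized weight starts at $n$. Step $s$ multiplies it by at most $\exp(-(1-e^{-\kappa})\psi(s)\cdot x(s))$.

### A. Proof of Lemma 1

Fix an optimal solution $y$ of (LP-E). Let $e_i(s)\in[0,1]$ be its expected allocation of resource $i$ at step $s$, and put $e_i(s)=0$ outside $[1,T]$. For every integer $t$,
$$\sum_{u\ge0}\Pr(D_i>u)\,e_i(t-u)\le c_i.\tag{3}$$
For $t>T$, this follows from the constraint at $T$, because tail probabilities decrease.

(a) Summing (3) over $t=1,\dots,T+\bar d$ gives $(d_i-\zeta)\sum_se_i(s)\le c_i(T+\bar d)$. Therefore
$$\frac{d_i}T\sum_se_i(s)\le c_i(1+\bar d/T+\zeta/\gamma).$$
The time average of $y$, divided by $1+\bar d/T+\zeta/\gamma$, is thus feasible for (LP-SS).

(b) Let $Z_i$ be independent with $\Pr(Z_i=u)=\Pr(D_i>u)/d_i$ for $u\ge0$, and let $Z=\sum_iZ_i$. Conditioning on $Z-Z_i$ and using (3) gives $\mathbb E\,e_i(t-Z)\le\rho_i$ for all $i$ and $t$.

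Outside $[1,T]$, let $p_s$ be the point mass on the null type. Put $\bar p_t=\mathbb E\,p_{t-Z}$. Then $x_{jk}=\mathbb E[p_{t-Z,j}\,y_{jk}(t-Z)]/\bar p_{tj}$, with $0/0=0$, is feasible for (LP-SS) at $\bar p_t$. Its objective values sum over $t\in\mathbb Z$ to $\mathrm{OPT}$. Hence $\mathrm{OPT}\le\sum_t\lambda(\bar p_t)$.

By (1), $|\lambda(p)-\lambda(p')|\le\mathrm{TV}(p,p')$. For an integer median $z$ of $Z$, it follows that
$$\mathrm{OPT}-\sum_t\lambda(p_t)\le\mathbb E\sum_t\mathrm{TV}(p_{t-Z},p_{t-z})\le(V+2)\,\mathbb E|Z-z|.$$
Finally, $\mathbb E|Z-z|\le\sqrt{\operatorname{Var}Z}\le\sqrt m\,\bar d/2$. ∎

### B. Proof of Lemma 2

The queue $Q_i$ increases only in a served block. Such a block starts with $\pi_i\rho_i<\lambda_+$, that is, with $Q_i<(b/\epsilon)\ln(1+mR)$. Thus $0\le Q_i\le\sigma-2b$ always.

In an unpaused block, $\sum_ta_i(t)$ is at most $br_i$ plus the change in $Q_i$. In a paused block, both the consumption and the change are zero. Sum over the full blocks in $I$. The at most two partial blocks add at most $2b$. ∎

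### C. Proof of Lemma 3

Index the unpaused blocks by $\tau$. Let $\bar w_\tau$ and $\bar a_\tau$ be the block averages of $w(t)$ and $a(t)$. Let $\psi_\tau$, $\pi_\tau$ and $\lambda_\tau$ be the block's weights, prices and benchmark value.

*Step 1: payments.* Fix a resource and drop its index. Write $q=Q/b$ and $h(q)=e^{\epsilon q}-1$. A block moves $q$ to $q'=(q+\bar a-r)^+$, and $|q'-q|\le1$. Since $h$ is increasing and $h(0)=0$,
$$\int_q^{q'}h\le h(q')(q'-q)=h(q')(\bar a-r)\le e^\epsilon(h(q)+\epsilon)\bar a-(e^{-\epsilon}h(q)-\epsilon)r.$$
The integrals telescope to a nonnegative number.

We also have $\sum_\tau\bar a_\tau\le2\rho T/b$. This is trivial if $\rho=1$. Otherwise it follows from Lemma 2 and $\sigma\le c\le\rho T$. Summing the display over blocks gives
$$\sum_\tau h(q_\tau)\bar a_\tau\ge(1-3\epsilon)\rho\sum_\tau h(q_\tau)-3\epsilon\rho T/b.$$
Multiply by $\lambda_-/(m\rho)$ and sum over resources to obtain
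$$\sum_\tau\pi_\tau\cdot\bar a_\tau\ge(1-3\epsilon)\sum_\tau\pi_\tau\cdot\rho-3\epsilon\lambda_-T/b.\tag{4}$$

*Step 2: surpluses.* Put $Y_\tau=\psi_\tau\cdot\bar w_\tau-\pi_\tau\cdot\bar a_\tau$. In a served block, $Y_\tau$ is the average of $g_{j(t)}(\psi_\tau,\pi_\tau)$, and otherwise it is zero. So $Y_\tau\in[0,1]$. Let $y_\tau$ be its conditional mean at the start of the block. Then
$$y_\tau+\pi_\tau\cdot\rho\ge\min\{\lambda_\tau,\lambda_+\}.$$
This follows from (1) in a served block, and from $\pi_\tau\cdot\rho\ge\lambda_+$ otherwise.

Apply (F1) with $\kappa=\epsilon$, assigning $Y=0$ to paused blocks, and add (4). With probability at least $1-\delta/4$,
$$b\sum_\tau\psi_\tau\cdot\bar w_\tau\ge(1-3\epsilon)\sum_{t\notin P}\min\{\lambda_t,\lambda_+\}-3\epsilon T\lambda_--\frac b\epsilon\ln\frac4\delta.$$

*Step 3: realized rewards.* By (F2), each final $U_i$ is at least $(1-\epsilon)b\sum_\tau\psi_\tau\cdot\bar w_\tau-(b/\epsilon)\ln n$. By (F1) and a union bound, with probability at least $1-\delta/4$,
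$$\sum_tW_i(t)\ge(1-\epsilon)U_i-\epsilon^{-1}\ln(4n/\delta)\qquad\forall i\in\mathcal I_r.$$
Combine the last three bounds, using $(1-\epsilon)^2(1-3\epsilon)\ge1-5\epsilon$. ∎

### D. Proof of Lemma 4

Fix a resource and drop its index. Let $P'\subseteq P$ consist of the steps $t$ with $N(t^\circ)>c-b$. It suffices to prove
$$\mathbb E|P'|\le C_1T(\epsilon c)^{-1}e^{-\epsilon^2c/9216}.$$
Put $B=\epsilon c/2$, so that $B\ge\sigma+2b\ge5$. All intervals are intervals of integers. The symbol $\mathbb E_D$ averages over an independent copy $D$ of the duration, with the sample path held fixed.

*Step 1: a pause requires a large fluctuation.* Define
$$X(t)=N(t)-\mathbb E_D\sum_{s\in(t-D,t)}a(s),\qquad G(t)=r\,\mathbb E_D\big|P\cap(t-D,t]\big|.$$
Lemma 2, applied to $(t-D,t]$, gives $N(t)-X(t)\le(1-\epsilon)c+\sigma-G(t)$. Also $G(t)\le G(t^\circ)+b$. Hence, for $t\in P'$,
$$X(t^\circ)\ge\epsilon c-2b-\sigma+G(t)\ge B+G(t).\tag{5}$$

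*Step 2: increments of $X$.* Let $v(h)=r\,\mathbb E\min\{D,h\}$. This function is nondecreasing and satisfies $v(h)\le h$ and $v(2h)\le2v(h)$. We claim that, for $t,t'\in[1,T]$ and $\vartheta\in[0,1]$,
$$\mathbb E\,e^{\vartheta(X(t')-X(t))}\le\exp\big(\vartheta^2(2v(|t'-t|)+2B)\big).\tag{6}$$
Let
$$\xi_s=A(s)\big[\mathbf 1(s<t'<s+D(s))-\mathbf 1(s<t<s+D(s))\big]\in[-1,1].$$
Let $\mathbb E_s$ condition on $\mathcal F_s$, $j(s)$ and the durations drawn before $s$. Then $X(t')-X(t)=\sum_s(\xi_s-\mathbb E_s\xi_s)$.

The symmetric difference of $(t-D,t)$ and $(t'-D,t')$ consists of two intervals, each with at most $\min\{D,|t'-t|\}$ points. Since $A(s)^2\le A(s)$, Lemma 2 gives, on every path,
$$\sum_s\mathbb E_s\xi_s^2\le2v(|t'-t|)+2\sigma.$$
For $|x|\le1$ we have $e^x\le1+x+x^2$. So the process $\exp\sum_s[\vartheta(\xi_s-\mathbb E_s\xi_s)-\vartheta^2\mathbb E_s\xi_s^2]$ is a supermartingale, which proves (6).

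*Step 3: many nearby pauses make $G$ large.* If a nonempty set $F\subseteq P$ lies in an interval of $H$ steps, then
$$\max_{t\in F}G(t)\ge\frac{|F|\,v(H)}{4H}.\tag{7}$$
To see this, fix $D\ge1$ and cut the interval into at most $2H/\min\{D,H\}$ pieces of length at most $D$. A piece containing $f$ points of $F$ contributes at least $f^2/2$ to $\sum_{t\in F}|P\cap(t-D,t]|$. By Cauchy–Schwarz, this sum is at least $|F|^2\min\{D,H\}/(4H)$. The same bound is trivial for $D=0$. Averaging over $D$ proves (7).

*Step 4: chaining.* Let $H_0$ be the smallest power of two that is at least $T$. Put $v_\ell=4^{-\ell}v(H_0)\le4^{-\ell}c$. Let $L\ge0$ be the first index with $v_L\le B$.

For $1\le\ell\le L$ we have $v_\ell>B/4\ge v(1)$. We may therefore define $H_\ell\ge1$ as the largest power of two with $v(H_\ell)\le v_\ell$. Then $H_\ell\le T$ and $v(H_\ell)\ge v_\ell/2$.

Cut time into consecutive level-$\ell$ cells of length $H_\ell$, starting at step 1. These partitions are nested. Let $t_\ell$ be the first step of the level-$\ell$ cell containing $t$. Since $t_0=1$ and $X(1)=0$,
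$$X(t^\circ)=\Delta_*(t)+\sum_{\ell=1}^L\Delta_\ell(t),$$
where $\Delta_\ell(t)=X(t_\ell)-X(t_{\ell-1})$ and $\Delta_*(t)=X(t^\circ)-X(t_L)$.

We have $t_\ell-t_{\ell-1}<H_{\ell-1}$ and $B<v_{\ell-1}=4v_\ell$. Also $|t^\circ-t_L|<\max\{b,H_L\}$. So (6) gives, for $\vartheta\in[0,1]$,
$$\mathbb Ee^{\vartheta\Delta_\ell(t)}\le e^{16v_\ell\vartheta^2},\qquad\mathbb Ee^{\vartheta\Delta_*(t)}\le e^{4B\vartheta^2}.\tag{8}$$

Put $\alpha_\ell=\frac16(3/4)^\ell$, so that $\sum_{\ell\ge1}\alpha_\ell=1/2$. By (5), every $t\in P'$ satisfies at least one of the following:

- $\Delta_*(t)\ge B/2$;
- $\Delta_\ell(t)\ge\alpha_\ell(B+G(t))$ for some $1\le\ell\le L$.

By (8) with $\vartheta=1/16$, the expected number of steps of the first kind is at most $Te^{-B/64}$.

For the second kind, fix $\ell$ and a level-$\ell$ cell. The increment $\Delta_\ell$ is constant on this cell. Let $F$ be the set of steps of $P'$ in the cell that satisfy the inequality at level $\ell$. By (7),
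$$|F|\le\frac{8H_\ell}{v_\ell\alpha_\ell}(\Delta_\ell-\alpha_\ell B)^+.$$
Use $x^+\le e^{\vartheta x}/\vartheta$ and (8), with $\vartheta=\alpha_\ell B/(32v_\ell)\le1$. This yields
$$\mathbb E(\Delta_\ell-\alpha_\ell B)^+\le\frac{32v_\ell}{\alpha_\ell B}\exp\Big(-\frac{\alpha_\ell^2B^2}{64v_\ell}\Big).$$
There are at most $2T/H_\ell$ cells at level $\ell$. With $y=\epsilon^2c/9216\ge1$, we conclude that
$$\mathbb E|P'|\le Te^{-B/64}+\frac{512T}{B}\sum_{\ell\ge1}36\Big(\frac{16}9\Big)^\ell e^{-(9/4)^\ell y}.$$
The series is $O(e^{-y})$. Also $e^{-B/64}\le(128/B)e^{-B/128}\le(128/B)e^{-y}$. This proves the required bound. ∎

### E. Proof of Corollary 1

Part (a) follows from Theorem 1 because $\lambda_t\le1$.

For (b), write $\lambda=\lambda(p)$, and let $\hat p$ be the empirical distribution of $s$ samples. We claim that
$$\Pr\big(\lambda(\hat p)\notin[\lambda/4,2\lambda]\big)\le(n+1)e^{-s\lambda/8}+\sum_{i:\rho_i<1}e^{-s\rho_i/3}.\tag{9}$$
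Let $x^*$ be optimal for (LP-SS), and let $(\psi,\pi)$ be optimal in (1). By multiplicative Chernoff bounds, the following hold outside an event of the stated probability:

- Under $\hat p$, the solution $x^*$ earns at least $\lambda/2$ of each reward and consumes at most $2\rho$.
- $\sum_j(\hat p_j-p_j)g_j(\psi,\pi)\le\lambda$. Here we use that $g_j\in[0,1]$ has mean at most $\lambda$.

The first statement makes $x^*/2$ feasible at $\hat p$, so $\lambda(\hat p)\ge\lambda/4$. The second gives $\lambda(\hat p)\le2\lambda$ by (1). This proves (9).

Reject the first $s=\lceil\epsilon T\rceil$ customers. Since $s\rho_i\ge\epsilon\gamma$ whenever $\rho_i<1$, the bound (9) is at most $\delta/2$ for large $C'$. If $\lambda(\hat p)=0$, reject everyone. Otherwise take $\lambda_-=\lambda(\hat p)/2$ and $\lambda_+=4\lambda(\hat p)$, so that $R=8$. Apply Theorem 1 with $b=1$ and failure probability $\delta/2$ to the remaining customers, padded with $s$ null steps. ∎

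### F. Proof of Theorem 2

The pause rule ensures feasibility. Fix $t<u$, and write $f=f_i(u-t)$. We have
$$N_i(t+1,u)=N_i(t,u)+A_i(t)\mathbf 1(D_i(t)>u-t).$$
For $x\in[0,1]$, $(1+\theta)^x\le1+\theta x$. By Assumption 1, conditioning on $j(t)$ does not change the conditional law of $N_i(t,u)$. Therefore
$$\mathbb E[M_{iu}(t+1)\mid\mathcal F_t,j(t)]\le M_{iu}(t)\frac{1+\theta a_i(t)f}{1+\theta r_if}=M_{iu}(t)\Big(1+\frac{\theta f\,(a_i(t)-r_i)}{1+\theta r_if}\Big).$$
Summing over $i$ and $t<u$ gives
$$\mathbb E\sum_t\pi(t)\cdot(a(t)-r)\ge\lambda_+\sum_{i,u}\mathbb E\big[M_{iu}(u)-M_{iu}(1)\big].\tag{10}$$

Let $P$ be the set of paused steps. If $u\in P$, then $M_{iu}(u)=(1+\theta)^{N_i(u)+1-c_i}\ge1$ for some $i$. Since $1+\theta=1/(1-\epsilon)$ and $\theta r_id_i\le\epsilon c_i$,
$$M_{iu}(1)\le(1-\epsilon)^{c_i-1}e^{\epsilon c_i}\le2e^{-\epsilon^2\gamma/2}.$$
So the right side of (10) is at least $\lambda_+\mathbb E|P|-2mT\lambda_+e^{-\epsilon^2\gamma/2}$.

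Now consider $\psi(t)\cdot w(t)-\pi(t)\cdot(a(t)-r)$. At a paused step it is nonnegative. At any other step it equals
$$g_{j(t)}(\psi(t),\pi(t))+(1-\epsilon)\pi(t)\cdot\rho,$$
whose conditional mean is at least $(1-\epsilon)\lambda_t$ by (1). Adding (10) gives
$$\mathbb E\sum_t\psi(t)\cdot W(t)\ge(1-\epsilon)\,\mathbb E\sum_t\min\{\lambda_t,\lambda_+\}-2mT\lambda_+e^{-\epsilon^2\gamma/2}.$$
Apply (F2) to the vectors $W(t)$ and take expectations. ∎

### G. Proof of Theorem 3

Put $c=\gamma/b$. Let $1/q$ be an integer and put $d=c/q$. Every duration equals $bd$, so $\rho_i=q$. Let $\mathcal F_t$ be the DM's history.

Each block consists of $b$ identical customers. In block $t$ they request one unit of resource $i$ if $\xi_{it}=1$, where the $\xi_{it}$ are independent Bernoulli$(q)$ variables. Granting all requests is feasible for (LP-SS).

Cut the horizon into windows of $d$ blocks. Every unit granted in a window is still in use at the window's last step. Thus, if $z_{it}\in[0,\xi_{it}]$ is the fraction of block $t$ that receives resource $i$,
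$$\sum_{t=1}^dz_{it}\le c.\tag{11}$$
Windows have independent arrivals. The bounds below hold in each window conditionally on the earlier ones, so it suffices to analyze one window.

**Instance I: large $R$.** Martingale values are a familiar source of lower bounds in optimal stopping and budget pacing [11], [12]. We take the value of a resource to be the likelihood ratio of an overload of that resource.

Let $q\le1/4$ and $\eta\in(0,1]$, and put $x=\ln R$ and $y=R/(8\ln R)$. In each window define
$$L^i_t=\prod_{s=1}^t\Big(1+\eta\frac{\xi_{is}-q}{1-q}\Big),\qquad\bar L_t=\frac1m\sum_iL^i_t,\qquad\tau=\inf\{t:\bar L_t\notin[1/x,y]\}.$$
The DM may grant any subset of a customer's requests. Granting resource $i$ in block $t$ pays $L^i_{t\wedge\tau}/(2my)$.

Each factor of $L^i_t$ lies in $[1/2,2]$, so $\bar L_{t\wedge\tau}\in[1/(2x),2y]$. Hence a customer pays at most 1. The benchmark value of block $t$ is
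$$\lambda_t=\frac q{2y}\,\bar L_{(t-1)\wedge\tau}\big(1+\eta\mathbf 1(\tau\ge t)\big)\in[2q/R,\,2q].$$

The stopped processes are nonnegative martingales of mean one, and $z_{it}$ is adapted. By (11),
$$\mathbb E\sum_tz_{it}L^i_{t\wedge\tau}=\mathbb E\Big[L^i_{d\wedge\tau}\sum_tz_{it}\Big]\le c.$$
So every policy earns at most $bc/(2y)$ per window in expectation.

Let $\tilde{\mathbb P}$ be the law under which a uniformly random resource $i^*$ has request probability $q(1+\eta)$. Its likelihood ratio after $t$ blocks is $\bar L_t$. Hence
$$\mathbb E[\bar L_{t-1}\mathbf 1(\tau\ge t)]=\tilde{\mathbb P}(\tau\ge t)\ge\beta,\qquad\text{where }\beta=\tilde{\mathbb P}(\tau>d).$$
The expected benchmark per window is therefore at least $(1+\eta\beta)bc/(2y)$. The loss is at least $\eta\beta/(1+\eta\beta)$.

Put $h=\ln(my/2)$ and choose $\eta=\min\{1,(1-q)\sqrt{2h/c}\}$. The event $\tau\le d$ requires one of three events.

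1. The process $1/\bar L_t$ exceeds $x$. Under $\tilde{\mathbb P}$ it is a nonnegative martingale of mean one, so this has probability at most $1/x$.
2. The process $m^{-1}\sum_{i\ne i^*}L^i_t$ exceeds $y/2$. Given $i^*$, it is a nonnegative martingale of mean at most one, so this has probability at most $2/y$.
3. The random walk $\ln L^{i^*}_t$ exceeds $h$ within $d$ steps.

The drift of this walk is the relative entropy of Bernoulli$(q(1+\eta))$ with respect to Bernoulli$(q)$. Since $q(1+\eta)\le1/2$, the drift lies in $[0,\,q\eta^2/(2(1-q))]$. Its total over $d$ steps is thus at most $(1-q)h$. Each step has variance at most $8q\eta^2$, so the total variance is at most $16h$. By Kolmogorov's inequality, the third event has probability at most $16/(q^2h)$.

Consequently, for fixed $q$ and $R\to\infty$, we have $\beta\to1$ and $h=(1-o(1))\ln(mR)$, uniformly in $m$ and $c$. Taking $q=1/4$ proves (a) for all $R$ above an absolute constant $R_0$. Taking $q$ arbitrarily small proves (b) along sequences with $R\to\infty$.

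**Instance II: bounded $R$.** Now a customer must be accepted in full or rejected, and pays 1 if accepted. Then $\lambda_t=1$ for all $t$. For $b=1$, the arrivals are i.i.d.

For (a), take $q=1/2$. By (11), the number of rejections per window is at least $b\max_i(Y_i-c)^+$, where the $Y_i=\sum_t\xi_{it}$ are independent $\mathrm{Bin}(2c,1/2)$ variables. We use the standard bound [13, Section 7.3]
$$\Pr(Y_i\ge c+s)\ge\tfrac1{15}e^{-8s^2/c}\qquad\text{for integers }0\le s\le c/4.$$
With $s=\lfloor\min\{c/4,\sqrt{c\ln(2m)/8}\}\rfloor$, some $Y_i$ reaches $c+s$ with probability at least $1-e^{-1/30}$. Also $\Pr(Y_1\ge c+1)\ge1/4$. The loss is therefore $\Omega(\max\{s,1\}/c)$, which proves (a) for $R\le R_0$.

For (b), fix $q$ and put $\eta=(1-q)\sqrt{2\ln m/c}$ and $K=\lceil(1-\eta)d\rceil$. After $k\le K$ acceptances in the window, let $\ell_i$ be the number of them that use resource $i$. Define
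$$\Phi=\sum_i\Pr\big(\ell_i+\mathrm{Bin}(K-k,q)>c\big),$$
and freeze $\Phi$ once $k=K$. By feasibility, $\Phi=0$ at that point.

Suppose $k<K$, and let $\Phi'$ be the value that accepting the next customer would produce. Conditionally on the past, $\Phi'$ is a sum of independent $[0,1]$ variables and has mean $\Phi$. Its variance is thus at most $\Phi$. If $\Phi>0$, this gives
$$\mathbb E\big|\sqrt{\Phi'}-\sqrt\Phi\big|\le\mathbb E|\Phi'-\Phi|/\sqrt\Phi\le1.$$
If $\Phi=0$, then $\Phi'=0$. So, whatever the policy decides, $\sqrt\Phi$ moves by at most 1 in expectation per arrival. The probability of reaching $K$ acceptances is therefore at most $d/\sqrt{\Phi_0}$, where $\Phi_0=m\Pr(\mathrm{Bin}(K,q)>c)$.

The classical moderate-deviation estimate states that, for fixed $q$ and $\sqrt K\ll u\ll K$,
$$\ln\Pr\big(\mathrm{Bin}(K,q)>Kq+u\big)\sim-\frac{u^2}{2Kq(1-q)}.$$
Here $u\sim\eta c$, so $\Phi_0=m^{q-o(1)}$. Since $\ln d\ll\ln m$, eventually $\Phi_0\ge d^4$. The expected number of acceptances is then at most $(K-1)+1\le(1-\eta)d+1$. The loss is at least $\eta-1/d=(1-o(1))\eta$.

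Taking $q$ arbitrarily small proves (b) for bounded $R$. Every parameter sequence has a subsequence on which $R$ is bounded or tends to infinity, so (b) follows. ∎

**Guarantees in probability, and the factor $\ln T$.** In the instances for (a), a window has at most $4\gamma$ steps and $\lambda_t\ge1/(2R)$. Let $\ell$ denote the loss bound in (a). By Azuma's inequality across windows, with probability at least $3/4$,
$$\mathrm{Rew}\le(1-\ell)\,\mathbb E\Lambda+O(\sqrt{\gamma T})\qquad\text{and}\qquad\Lambda\ge\mathbb E\Lambda-O(\sqrt{\gamma T}).$$
For long horizons, the lower bound therefore also applies to guarantees that hold with probability $1/2$.

In particular, take $b=1$ and $R=T^{1/4}$, where $T\ge\gamma^2/\epsilon^4$ is a multiple of $4\gamma$. Then $\mathbb E\Lambda\ge T^{3/4}/2$, so both $\sqrt{\gamma T}$ and $1/\epsilon$ are $O(\epsilon\,\mathbb E\Lambda)$. Suppose a policy meets the conclusion of Corollary 1(a) with $\delta=1/2$ on this instance. Then $\ell=O(\epsilon)$. For $\epsilon$ below an absolute constant, this forces $\gamma=\Omega(\epsilon^{-2}\ln(mT))$.
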